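# Skew Howe duality and the signature of a random flag

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the random partitions coming from skew Howe duality have an exact random matrix model, for general linear, symplectic and orthogonal pairs and all positive parameters. The Maya diagram is distributed as the signs of the pivots of a Haar-conjugated Hermitian matrix. This is the classical case of a formula for every real semisimple Lie algebra: the volumes of the open orbits on the complex flag manifold are the normalized characters of the constituents of the spin module. As the rank grows, we obtain: 1) all local limits at the east corner of the bounding rectangle, with no regularity assumption on the parameters; and 2) a necessary and sufficient condition for this limit to be the discrete Hermite process, which governs the critical regime of Gravner, Tracy and Widom.

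## 1. Introduction

**Motivation.** The exterior algebra of $\mathbb C^n\boxtimes\mathbb C^k$ and its symplectic and orthogonal relatives decompose without multiplicity [How]. Evaluating characters turns each decomposition into a probability measure on the partitions in a rectangle.

Betea, Nazarov and Scrimshaw [BNS], later joined by Nikitin [BNNS], analyzed the $(GL_n,GL_k)$ measure by free fermions, for parameters sampled from piecewise smooth functions. When the limit shape reaches a corner of the rectangle, they found the critical law of Gravner, Tracy and Widom [GTW]. They expect the underlying discrete Hermite kernel to be universal. For the other pairs, the closest results concern the measure given by dimensions: limit shapes in [NPS], and symplectic local limits in [NNS].

We answer two questions left by this work. Is there a random matrix behind all these measures at finite size? When exactly does the critical regime occur, and what replaces it otherwise?

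**Combinatorial description.** We treat five families, the last two coming from the dual Littlewood identities. Here $n,k\ge1$ and $\kappa,\kappa'\in\{0,1\}$, and the parameters $x_1,\dots,x_n,y_1,\dots,y_k$ are arbitrary positive numbers. To each family we attach a real diagonal matrix $D$, of size $N$, and a compact group $U$.

| Family | Module | Entries of $D$ | $U$ |
|---|---|---|---|
| $(GL_n,GL_k)$ | $\bigwedge(\mathbb C^n\boxtimes\mathbb C^k)$ | $y_j^{-1},\ -x_i$ | $U(N)$ |
| $(Sp_{2n},Sp_{2k})$ | $\bigwedge(\mathbb C^{2n}\boxtimes\mathbb C^k)$ | $y_j^{\pm1},\ -x_i^{\pm1}$ | $USp(N)$ |
| $(\mathfrak{so}_{2n+\kappa},\mathfrak{so}_{2k+\kappa'})$ | spin module of $\mathbb C^{2n+\kappa}\boxtimes\mathbb C^{2k+\kappa'}$ | $y_j^{\pm1},\ -x_i^{\pm1}$; also $1$ if $\kappa'=1$, and $-1$ if $\kappa=1$ | $SO(N)$ |
| $GL_n$, $k=n+1$ | $\bigwedge(\operatorname{Sym}^2\mathbb C^n)$ | $x_i^{-1},\ -x_i$ | $USp(N)$ |
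| $GL_n$, $k=n-1$ | $\bigwedge(\bigwedge^2\mathbb C^n)$ | $x_i^{-1},\ -x_i$ | $SO(N)$ |

Let $\ell$ be the number of parameters: $n+k$ in the first three families and $n$ in the last two.

Label each irreducible constituent by its highest weight $\lambda\subseteq k^n$ for the first group. In the orthogonal case we take absolute values of the coordinates and subtract $\kappa'/2$. The probability $\mu(\lambda)$ is the character of the constituents labelled $\lambda$ divided by the character of the module. In the first family this is the dual Schur measure
$$\mu(\lambda)=s_\lambda(X)s_{\lambda'}(Y)\prod_{i,j}(1+x_iy_j)^{-1}.$$

We read the Maya diagram as a word, starting from the east corner of the rectangle:
$$\varepsilon_a(\lambda)=-\quad\text{if }a=k+i-\lambda_i\text{ for some }i\le n,\qquad \varepsilon_a(\lambda)=+\quad\text{otherwise}.$$
The word begins with exactly $k-\lambda_1$ plus signs. In the first three families its first $\ell-1$ letters determine $\lambda$.

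In the first family, a *frame* is an orthonormal list $v_1,\dots,v_r\in\mathbb C^N$. In the others, $U$ consists of the unitary maps of determinant one that commute with an antiunitary map $\mathsf j$, where $\mathsf j^2=-1$ for $USp$ and $\mathsf j^2=1$ for $SO$. The map $\mathsf j$ exchanges the two coordinate lines attached to each parameter and preserves the remaining ones. A frame is then a list for which $v_1,\mathsf jv_1,\dots,v_r,\mathsf jv_r$ are orthonormal.

For a Hermitian matrix $M$, let $M_a$ be its top left $a\times a$ corner. The *pivots* of $M$ are the ratios $\det M_a/\det M_{a-1}$.

**Main results.** The first result is an identity at finite size.

**Theorem 1.1.** *In any of the five families, let $r<\ell$ and let $v_1,\dots,v_r$ be a $U$-invariant random frame. The signs of the pivots of $(v_a^*Dv_b)_{a,b\le r}$ have the law of $(\varepsilon_1(\lambda),\dots,\varepsilon_r(\lambda))$ under $\mu$. In the first family this also holds for $r=\ell$.*

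It follows from a volume formula that also covers the exceptional groups. Let $G$ be a connected complex semisimple group. Let $\mathfrak g_0=\mathfrak k_0\oplus\mathfrak p_0$ be a Cartan decomposition of a real form of its Lie algebra $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Let $G_0$ and $U$ be the connected subgroups with Lie algebras $\mathfrak g_0$ and $\mathfrak u=\mathfrak k_0\oplus\mathbf i\mathfrak p_0$.

Choose a Cartan subalgebra $\mathfrak t_0\subseteq\mathfrak k_0$, put $\mathfrak a=\mathbf i\mathfrak t_0$, and fix a Weyl chamber $\mathfrak a^+$ for $\mathfrak k$. The kernels of the nonzero weights of $\mathfrak a$ on $\mathfrak g$ cut $\mathfrak a$ into *chambers*. For a chamber $C$, let $\mathfrak b_C$ be the Borel subalgebra spanned by the weight spaces that are nonnegative on $C$. The chambers $C\subseteq\mathfrak a^+$ index two classical lists:

- the *flag domains* $\mathcal O_C=G_0\cdot\mathfrak b_C$, which are the open $G_0$-orbits on the flag manifold of $G$;
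- the irreducible constituents of the spin module of $\mathfrak p$, whose characters we call $\chi_C$. The highest weight of $\chi_C$ is half the sum of the weights of $\mathfrak p$ that are positive on $C$.

**Theorem 1.2.** *Let $\operatorname{vol}$ be the $U$-invariant probability measure on the flag manifold. For every chamber $C\subseteq\mathfrak a^+$ and every $H\in\mathfrak a$,*
$$\operatorname{vol}\big(e^{-H/2}\mathcal O_C\big)=\frac{\chi_C(H)}{\sum_{C'\subseteq\mathfrak a^+}\chi_{C'}(H)}.$$

Next we let $\ell\to\infty$. Convergence of words always means convergence in law of the first $r$ letters, for each fixed $r$. The *Laguerre–Pólya class* consists of the functions
$$\Phi(z)=e^{-\gamma_1z-\gamma_2z^2/2}\prod_i(1-\omega_iz)e^{\omega_iz},$$
where $\gamma_1\in\mathbb R$, $\gamma_2\ge0$, and the $\omega_i$ are nonzero reals with $\sum\omega_i^2<\infty$. Put $\|\Phi\|^2=\gamma_1^2+\gamma_2+\sum\omega_i^2$. For $\Phi(z)=\det(1-zD)$ this equals
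$$\|D\|^2:=(\operatorname{tr}D)^2+\operatorname{tr}D^2 .$$

Pickrell [Pic] and Olshanski–Vershik [OV] attach to $\Phi$ the infinite random Hermitian matrix
$$M^\Phi=\gamma_1I+\sqrt{\gamma_2}\,\mathrm{GUE}+\sum_i\omega_i(\xi_i\xi_i^*-I).$$
The $\xi_i$ are standard complex Gaussian vectors, the GUE entries have variance one, and all terms are independent. Let $\varepsilon^\Phi$ be the word of signs of the first $\deg\Phi$ pivots of $M^\Phi$, with $\deg\Phi=\infty$ if $\Phi$ is not a polynomial.

**Theorem 1.3.** *Take any sequence of measures in one of the five families, with $\ell\to\infty$. Every subsequential limit of $\varepsilon(\lambda)$ is a concatenation $\varepsilon^{\Phi_1}\varepsilon^{\Phi_2}\cdots$ of independent words, with $\|\Phi_l\|=1$. Either the list $\Phi_1,\Phi_2,\dots$ is infinite and consists of polynomials, or it is finite and exactly its last member is not a polynomial. Every such concatenation is a limit in each family.*

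If $\Phi$ is not a polynomial, $M^\Phi_{11}$ has a smooth density $\varphi$ near $0$. Write $\Phi(z)=\sum e_jz^j$ and set
$$c_j^\pm=\frac1{j!}\,\mathbb E\big[(M_{11}^\Phi)^j;\ \pm M^\Phi_{11}>0\big]\quad(j\ge0),\qquad c^\pm_{-j}=\pm(-1)^{j-1}\varphi^{(j-1)}(0)\quad(j\ge1).$$

**Theorem 1.4.** *Suppose that $\Phi$ is not a polynomial.*

1. *The word $\varepsilon^\Phi$ begins with $w_1\cdots w_r$ with probability $\det[c^{w_i}_{j-i}]_{i,j=1}^r$. Its minus signs form a determinantal process with kernel $\mathcal K(a,b)=\sum_{j=1}^bc^-_{j-a}e_{b-j}$.*
2. *Suppose also that $\|\Phi\|=1$ and that $\varepsilon^\Phi$ is not deterministic. In the setting of Theorem 1.3, $\varepsilon(\lambda)$ converges to $\varepsilon^\Phi$ if and only if $\det(1-zD/\|D\|)\to\Phi(z)$ locally uniformly.*

The *discrete Hermite process* with parameter $s$ [BO1] is the determinantal process on $\{1,2,\dots\}$ with kernel $\int_s^\infty\psi_{a-1}\psi_{b-1}\,d\mathcal N$. Here $\psi_0,\psi_1,\dots$ are the orthonormal polynomials of the standard normal law $\mathcal N$.

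**Corollary 1.5.** *In the setting of Theorem 1.3, the minus signs of $\varepsilon(\lambda)$ converge to the discrete Hermite process with parameter $s\in\mathbb R$ if and only if*
$$\frac{\operatorname{tr}D}{\sqrt{\operatorname{tr}D^2}}\to s\qquad\text{and}\qquad\frac{\max_iD_{ii}^2}{\operatorname{tr}D^2}\to0 .\tag{1.1}$$
*In that case $\mathbb P(\lambda_1\le k-r)\to\mathbb P(sI+\mathrm{GUE}_r\text{ is positive definite})$.*

Convergence was known in the first family for piecewise smooth parameters [GTW, BNS, BNNS], and in the second for parameters equal to $1$ [NNS]. The link between discrete Hermite gaps and the GUE is an instance of the duality in [BO2].

The first family of Theorem 1.1 also has antecedents. For equal parameters it is closely related to [PS] and [Bar], and formula (2.3) below can be read off from Kieburg's spherical functions on Hermitian matrices [Kie]. The spin module view of skew Howe duality is classical; see [Pan]. Poisson integrals of open orbits go back to Oshima–Sekiguchi [OS], and the polar coordinates we use to Flensted-Jensen [FJ]. To our knowledge the general volume formula and the classification of corner limits are new.

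**Connections to last passage percolation.** Fill an $n\times k$ grid with independent Bernoulli variables of odds $x_iy_j$. Let $L$ be the largest number of ones on a path that increases strictly in $j$ and weakly in $i$. By dual RSK, $L$ has the law of $\lambda_1$ in the first family [GTW, BNS]. Triangular changes of basis preserve the signs of pivots, so in this family the frame may be replaced by independent Gaussian vectors. Theorem 1.1 then gives the following.

**Proposition 1.6.** *For $1\le r\le k$ and independent standard Gaussian vectors $\xi_i,\eta_j\in\mathbb C^r$,*
$$\mathbb P(L\le k-r)=\mathbb P\Big(\sum_jy_j^{-1}\eta_j\eta_j^*-\sum_ix_i\xi_i\xi_i^*\text{ is positive definite}\Big).$$

## 2. Flag domains and finite-size formulas

We use two classical results.

- **(W)** [Wol, §4] The group $G_0$ has finitely many orbits on the flag manifold. The open ones are the orbits of the $\mathfrak b_C$. Two chambers give the same orbit if and only if they are conjugate under the Weyl group $W_{\mathfrak k}$ of $\mathfrak k$.
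- **(P)** [Par], [Wal, §9.3] We have $\sum_{C\subseteq\mathfrak a^+}\chi_C=\prod_\beta(e^{\beta/2}+e^{-\beta/2})$. The product is over the pairs $\pm\beta$ of nonzero weights of $\mathfrak p$, with multiplicity.

Identify $\mathfrak a$ with its dual by the Killing form. Let $\rho_C$ be half the sum of the weights of $\mathfrak g$ that are positive on $C$. Since $\mathfrak b_C$ is stable under the Cartan involution, $\rho_C$ is the Weyl vector of $\mathfrak b_C$. Hence $\rho_C\in C$, and its length $|\rho|$ does not depend on $C$.

With $\alpha$ running over the positive roots of $\mathfrak k$, (P) and the Weyl character formula give
$$\delta:=\prod_\alpha(e^{\alpha/2}-e^{-\alpha/2})\prod_\beta(e^{\beta/2}+e^{-\beta/2})=\sum_{C}\operatorname{sgn}(C)\,e^{\rho_C}.\tag{2.1}$$
The sum is over all chambers, and $\operatorname{sgn}(C)=\det w$ if $C\subseteq w\mathfrak a^+$ with $w\in W_{\mathfrak k}$. In particular $\Delta\delta=|\rho|^2\delta$ for the Euclidean Laplacian on $\mathfrak a$.

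**Proof of Theorem 1.2.** Fix an open orbit $\mathcal O$. Put $F(g)=\operatorname{vol}(g^{-1}\mathcal O)$ and $\phi(H)=F(e^{H/2})$.

*Step 1: $F$ is harmonic.* The function $F$ is left $G_0$-invariant and right $U$-invariant. It is smooth, being the integral over $\mathcal O$ of the smooth density of $g_*\operatorname{vol}$.

For any flag $z$ and Haar distributed $u\in U$, the flag $uz$ is uniform. Therefore $\int_UF(gug')\,du=F(g)$ for all $g,g'\in G$. Take $g'=\exp(tX)$, differentiate twice at $t=0$, and sum over an orthonormal basis of $\mathbf i\mathfrak u$. This shows that $F$ is harmonic on the symmetric space $G/U$.

*Step 2: the radial equation.* Consider the map
$$G_0/\exp\mathfrak t_0\times\mathfrak a\to G/U,\qquad(g,H)\mapsto ge^{H/2}U.$$
Identify the tangent space at $e^{H/2}U$ with $\mathbf i\mathfrak u=\mathbf i\mathfrak k_0\oplus\mathfrak p_0$. The differential sends $Y\in\mathfrak g_0$ to the $\mathbf i\mathfrak u$-component of $e^{-\operatorname{ad}H/2}Y$. As $\operatorname{ad}H$ exchanges $\mathfrak u$ and $\mathbf i\mathfrak u$, this component is
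$$-\sinh(\operatorname{ad}H/2)\,Y\quad(Y\in\mathfrak k_0),\qquad\cosh(\operatorname{ad}H/2)\,Y\quad(Y\in\mathfrak p_0).$$

These vectors are orthogonal to $\mathfrak a$. Each pair $\pm\alpha$ contributes $\sinh^2(\alpha(H)/2)$ to the Jacobian, and each pair $\pm\beta$ contributes $\cosh^2(\beta(H)/2)$. So where $\delta\ne0$ the map is a local diffeomorphism. The pulled back metric is block diagonal, with a constant Euclidean block on $\mathfrak a$, and its volume density is proportional to $\delta^2$.

Step 1 thus reads $\operatorname{div}(\delta^2\nabla\phi)=0$. Since $\Delta\delta=|\rho|^2\delta$, we get
$$\Delta(\delta\phi)=|\rho|^2\,\delta\phi ,$$
and by continuity this holds on all of $\mathfrak a$.

*Step 3: behavior at infinity.* Write $\delta\phi=\eta\sum_Ce^{\rho_C}$. By (2.1), $|\eta|\le1$. Let $B_t$ be a standard Brownian motion in $\mathfrak a$. Since $\delta\phi$ grows at most exponentially, $e^{-t|\rho|^2/2}(\delta\phi)(H+B_t)$ is a martingale. Take its expectation and absorb each $e^{\rho_C}$ into the Gaussian density:
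$$(\delta\phi)(H)=\sum_Ce^{\rho_C(H)}\,\mathbb E\,\eta(H+B_t+t\rho_C).$$

Fix $C$, put $H_t=H+B_t+t\rho_C$, and let $t\to\infty$. Almost surely $H_t/t\to\rho_C$. The vectors $\rho_{C'}$ are distinct and of equal length, so the term $e^{\rho_C(H_t)}$ dominates all others. Hence $\eta(H_t)=(\operatorname{sgn}(C)+o(1))\,\phi(H_t)$.

Almost every flag has the form $z=\exp(Y)\cdot\mathfrak b_C$, with $Y$ in the sum of the weight spaces that are negative on $C$. Because $\rho_C\in C$,
$$e^{H_t/2}z=\exp\big(e^{\operatorname{ad}H_t/2}Y\big)\cdot\mathfrak b_C\longrightarrow\mathfrak b_C .$$
The orbit of $\mathfrak b_C$ is open, so $\phi(H_t)$ tends to $1$ if $\mathfrak b_C\in\mathcal O$ and to $0$ otherwise. Dominated convergence gives
$$\delta\phi=\sum_{C:\ \mathfrak b_C\in\mathcal O}\operatorname{sgn}(C)\,e^{\rho_C}.\tag{2.2}$$

By (W), the sum is over one $W_{\mathfrak k}$-orbit of chambers. It is therefore the Weyl numerator of the corresponding $\chi_C$. Dividing by $\delta$ and using (P) proves the theorem where $\delta\neq0$, and continuity gives the rest. ∎

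**Example 2.1.** At $H=0$ the volumes are proportional to dimensions. For the split form of $G_2$, the constituents have dimensions $3$, $8$ and $5$. The three flag domains thus have volumes $3/16$, $8/16$ and $5/16$.

**Proof of Theorem 1.1.** Write $D=Je^H$, where $J=\pm1$ on the coordinate subspaces $V_\pm$ of $\mathbb C^N$. Let $G$ be the complexification of $U$. In the first family we discard the center, which affects neither side of the identity.

Conjugation by $J$ is a Cartan involution for the real form $G_0$ that preserves the Hermitian form $J$. In the order of the table, $G_0$ is
$$SU(k,n),\quad Sp(k,n),\quad SO_0(2k+\kappa',2n+\kappa),\quad Sp(2n,\mathbb R),\quad SO^*(2n).$$
The space $\mathfrak a$ has coordinates $h_i=\log x_i$ and $h_j'=\log y_j$, and it contains $H$. The nonzero weights of $\mathfrak p$ are:

- $\pm(h_i+h'_j)$ in the first family;
- $\pm h_i\pm h'_j$ in the next two, with also $\pm h_i$ if $\kappa'=1$ and $\pm h_j'$ if $\kappa=1$;
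- $\pm(h_i+h_j)$ in the last two, with $i\le j$ and $i<j$ respectively.

So the module in the table is the spin module of $\mathfrak p$, up to a one-dimensional twist. By Theorem 1.2, if $z$ is a uniform flag, the label $\lambda$ of the domain $\mathcal O_C$ containing $e^{H/2}z$ has law $\mu$.

It remains to read this label from $z$. At a generic point $(h,h')$ of $C$, summing the positive weights gives, in the three cases above,
$$\lambda_i=\#\{j:h_i+h'_j>0\},\qquad\lambda_i=\#\{j:|h_i|>|h'_j|\},\qquad\lambda_i=\#\{j:h_i+h_j>0\}\pm\mathbf 1_{h_i>0}.$$
List the weights of $\mathbb C^N$ in decreasing order at this point. The formulas show that the $i$th largest weight of $V_-$ is in place $k+i-\lambda_i$. The exception is an index with $h_i<0$ in the last two families, where both the place and $k+i-\lambda_i$ are at least $\ell$. Hence, for $a<\ell$, the $a$th weight belongs to $V_{\varepsilon_a(\lambda)}$.

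The first $a$ weight vectors span the unique $a$-dimensional subspace stable under $\mathfrak b_C$. The signature of $J$ on it counts the signs among $\varepsilon_1(\lambda),\dots,\varepsilon_a(\lambda)$. Since $G_0$ preserves $J$, the same holds for every flag in $\mathcal O_C$.

Finally, the subspaces of the uniform flag $z$ have the joint law of the spans of $v_1,\dots,v_a$. The Gram matrix of $J$ in the vectors $e^{H/2}v_a$ is $(v_a^*Dv_b)$, and the signatures of its corners count the signs of its pivots. In the first family the last sign is fixed by the signature of $D$. ∎

In the first family the chambers are the orderings of the coordinates, and (2.1) is the expansion of a Vandermonde determinant. Thus (2.2) says the following. A Hermitian matrix with Haar distributed eigenvectors and distinct nonzero eigenvalues $d_1,\dots,d_r$ has pivot signs $w_1\cdots w_r$ with probability
$$\det\big[d_j^{\,r-i}\,\mathbf 1_{w_id_j>0}\big]\big/\det\big[d_j^{\,r-i}\big].\tag{2.3}$$

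## 3. Asymptotics at the corner

We give the Laguerre–Pólya class the topology of locally uniform convergence. It is the closure of the real polynomials with only real zeros and constant term $1$ [Lev, Ch. VIII].

**Lemma 3.1.** *The set $\{\|\Phi\|=1\}$ is compact. The law of $M_r^\Phi$ is unitarily invariant and continuous in $\Phi$. If $r\le\deg\Phi$, then $M^\Phi_r$ is almost surely invertible.*

*Proof.* The quantity $\|\Phi\|^2=2\Phi'(0)^2-\Phi''(0)$ is continuous. From $|(1-u)e^u|\le e^{|u|^2/2}$ we get $|\Phi(z)|\le e^{|z|+|z|^2/2}$ when $\|\Phi\|=1$, so Montel's theorem gives compactness.

If $T$ is Hermitian with eigenvalues $t_1,\dots,t_r$, Gaussian integration gives
$$\mathbb E\,e^{\mathbf i\operatorname{tr}(TM_r^\Phi)}=\prod_a\Phi(\mathbf it_a)^{-1}.\tag{3.1}$$
This proves the second claim.

If $\gamma_2>0$, or if there are at least $r$ numbers $\omega_i$, then $M_r^\Phi$ has a density. In the latter case this is because $\Xi\mapsto\Xi\operatorname{diag}(\omega_1,\dots,\omega_r)\Xi^*$ is a submersion at invertible $\Xi$. Otherwise $r\le\deg\Phi$ forces $\gamma_1\ne\sum\omega_i$. Then $\det M_r^\Phi$ is a polynomial in the Gaussian variables that is nonzero at the origin. ∎

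**Lemma 3.2.** *Fix $r$, let $N\to\infty$, and put $\widehat Z=\sqrt N\,(v_1,\dots,v_r)$. There is a coupling with an $N\times r$ standard complex Gaussian matrix $Z$ such that, in probability:*

1. *any prescribed row of $\widehat Z-Z$ tends to $0$;*
2. *$\widehat Z^*A\widehat Z-Z^*AZ\to0$ for any sequence of real diagonal matrices $A$ with $\|A\|\le1$.*

*Proof.* Let $z_1,\dots,z_r$ be the columns of $Z$. Put $W=Z$ in the first family, and $W=(z_1,\dots,z_r,\mathsf jz_1,\dots,\mathsf jz_r)$ in the others.

In the second case $W$ intertwines $\mathsf j$ with an antiunitary map of $\mathbb C^{2r}$, and so does the isometry $W(W^*W)^{-1/2}$. In both cases, then, the first $r$ columns of this isometry form a frame. Its law is $U$-invariant, and $U$ is transitive on frames when $r<\ell$, so we may take it as $(v_a)$.

Wick's formula bounds the second moment of every entry of $W^*AW$ by $2\|A\|^2$. It also shows that $W^*W/N\to I$ in probability. Both claims follow, since $\widehat Z$ consists of the first $r$ columns of $W(W^*W/N)^{-1/2}$. ∎

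**Proof of Theorem 1.3.** We first split $D$ into scales, passing to subsequences as needed. Put $D^{(1)}=D$. Given $D^{(l)}$, let $\sigma_l=\|D^{(l)}\|$. By compactness we may assume that
$$\det(1-zD^{(l)}/\sigma_l)\to\Phi_l(z).$$
If $\Phi_l$ is not a polynomial, we stop.

Otherwise it has some degree $L_l\ge1$. By Hurwitz's theorem $D^{(l)}=A_l\oplus D^{(l+1)}$, where the $L_l$ entries of $A_l/\sigma_l$ converge to the inverse zeros of $\Phi_l$. It follows that $\det(1-zD^{(l+1)}/\sigma_l)\to1$, and hence $\sigma_{l+1}/\sigma_l\to0$. Also $\sigma_{l+1}>0$ for large $N$, since $D$ is invertible. If the procedure never stops, take a diagonal subsequence.

Fix $r$. Let $m$ be the first index with $\deg\Phi_1+\dots+\deg\Phi_m\ge r$. Cut $\{1,\dots,r\}$ into $m$ consecutive blocks, of which the first $m-1$ have lengths $L_1,\dots,L_{m-1}$. Let $\widehat Z_l$ consist of the rows of $\widehat Z$ belonging to $A_l$. The decomposition $D=A_1\oplus\dots\oplus A_{m-1}\oplus D^{(m)}$ gives
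$$\widehat Z^*D\widehat Z=\sum_{l=1}^m\sigma_lQ_l,\qquad Q_l=\widehat Z_l^*(A_l/\sigma_l)\widehat Z_l\quad(l<m).$$

For real diagonal $A$, the matrix $Z^*AZ$ has the law of $M_r^\Phi$ with $\Phi(z)=\det(1-zA)$. By Lemmas 3.1 and 3.2, $(\widehat Z_1,\dots,\widehat Z_{m-1},Q_m)$ therefore converges in law. The limit consists of independent Gaussian matrices $Z_1,\dots,Z_{m-1}$ and an independent copy of $M_r^{\Phi_m}$. By Skorokhod's theorem we may assume that the convergence is almost sure. The limits $Q_l^\infty$ of the $Q_l$ are independent copies of $M_r^{\Phi_l}$.

For $a$ in block $l$, add to the $a$th basis vector of $\mathbb C^r$ a combination of the basis vectors of earlier blocks, so that the result $f_a$ is annihilated by $\widehat Z_1,\dots,\widehat Z_{l-1}$. This is a square linear system whose limit is almost surely invertible. So $f_a$ exists for large $N$ and converges to some $f_a^\infty$.

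If $a$ is in block $l$ and $b$ is in block $l'\ge l$, then
$$\frac{f_a^*\widehat Z^*D\widehat Zf_b}{\sqrt{\sigma_l\sigma_{l'}}}=\sum_{j\ge l'}\frac{\sigma_j}{\sqrt{\sigma_l\sigma_{l'}}}\,f_a^*Q_jf_b\longrightarrow\mathbf 1_{l=l'}\,(f_a^\infty)^*Q_l^\infty f_b^\infty .$$
The change of basis is triangular, so the matrix on the left has the same pivot signs as $\widehat Z^*D\widehat Z$.

Condition on $Z_1,\dots,Z_{l-1}$. This fixes the first $l-1$ blocks of the limit, as well as the linearly independent vectors $f_a^\infty$ of block $l$. By unitary invariance and Lemma 3.1, the pivots of block $l$ are nonzero, and their signs have the law of the initial letters of $\varepsilon^{\Phi_l}$. Theorem 1.1 now shows that the first $r$ letters of $\varepsilon(\lambda)$ converge to those of the concatenation.

Conversely, take a list as in the theorem. At stage $t$, keep its first $t$ members if it is infinite. If it is finite, replace its last member by the $t$th term of a sequence of polynomial approximations with real zeros. Multiply the inverse zeros of the $l$th polynomial by a number $\sigma_l$.

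In each family we can choose parameters so that these numbers are entries of $D$. When they are large, all other entries can be taken of modulus at most $1$. Let the smallest $\sigma_l$ and all ratios $\sigma_l/\sigma_{l+1}$ grow fast enough with $t$. The splitting above then returns the given list. ∎

The case $m=1$ of this argument will be used again:
$$\det(1-zD/\|D\|)\to\Phi\quad\Longrightarrow\quad(\varepsilon_a(\lambda))_{a\le r}\to(\varepsilon_a^\Phi)_{a\le r}\ \text{ in law, for finite }r\le\deg\Phi.\tag{3.2}$$

## 4. Boundary laws and their parameters

Throughout this section $\Phi$ is not a polynomial. We compute the law of $\varepsilon^\Phi$, and then show that it determines $\Phi$ up to scaling unless it is deterministic.

**Lemma 4.1.** *There are $p,q\in\{0,1,\dots,\infty\}$, at least one of them infinite, with the following property. For $r_++r_-=r$, the matrix $M_r^\Phi$ has signature $(r_+,r_-)$ with positive probability if and only if $r_+\le p$ and $r_-\le q$. If $q=1$, then after a positive rescaling of $z$,*
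$$\Phi(z)=(1+z)\,e^{-\gamma_0z}\prod_i(1-\omega_iz),\qquad\gamma_0\ge0,\quad\omega_i>0,\quad\sum\omega_i<\infty.\tag{4.1}$$

*Proof.* Let $p_0$ and $q_0$ count the positive and the negative $\omega_i$ in the definition of $\Phi$. If $\gamma_2>0$ or $p_0=q_0=\infty$, then $M_r^\Phi$ has full support and $p=q=\infty$.

Otherwise $\gamma_0=\gamma_1-\sum\omega_i$ is well defined in $[-\infty,\infty]$. Set $(p,q)$ equal to $(\infty,q_0)$, $(p_0,q_0)$ or $(p_0,\infty)$ according as $\gamma_0$ is positive, zero or negative. One of $p,q$ is infinite because $\Phi$ is not a polynomial.

If $q<\infty$, then $\sum|\omega_i|<\infty$ and $M^\Phi=\gamma_0I+\sum\omega_i\xi_i\xi_i^*$ with $\gamma_0\ge0$. Hence $r_-\le q$, and (4.1) holds when $q=1$. The bound $r_+\le p$ is symmetric.

For the converse, write
$$M_r^\Phi=\gamma^{(t)}I+\sum_{i\le t}\omega_i\xi_i\xi_i^*+R_t.$$
Here $\gamma^{(t)}\to\gamma_0$, and $R_t$ is independent of the finite sum and tends to $0$ in probability. Take $t$ large. If $\gamma_0=0$, the finite sum is close to $I_{r_+}\oplus(-I_{r_-})$ with positive probability. If $\gamma_0>0$, it is close to $0\oplus(-2\gamma^{(t)}I_{r_-})$ with positive probability. The case $\gamma_0<0$ is symmetric. Each time we obtain the required signature. ∎

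The density $\varphi$ is indeed smooth near $0$. If $\gamma_2>0$ or there are infinitely many $\omega_i$, then $1/\Phi(\mathbf it)$ decays faster than any power. Otherwise the law of $M_{11}^\Phi$ has an exponential polynomial as its density on each side of $\gamma_0$, and $\gamma_0\neq0$.

Write $P(w)$ for the probability that $\varepsilon^\Phi$ begins with the word $w$.

**Lemma 4.2.** *We have $P(w)=\det[c^{w_i}_{j-i}]$. Moreover, let $(w_i,\alpha_i)$, $1\le i\le r$, be distinct pairs, each consisting of a sign and a nonnegative integer. If at most $p$ of the signs are plus and at most $q$ are minus, then*
$$\det\big[c^{w_i}_{\alpha_i-r+j}\big]_{i,j=1}^r\ne0 .$$

*Proof.* Suppose first that $\gamma_2>0$. Invert (3.1) using the Harish-Chandra–Itzykson–Zuber formula. The eigenvalues $d_1,\dots,d_r$ of $M_r^\Phi$ then have density proportional to
$$\det\big[d_j^{\,r-i}\big]\,\det\big[(-\partial)^{r-i}\varphi(d_j)\big].$$
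This is the known derivative principle; see [KZ]. For $\alpha,m\ge0$, integration by parts gives
$$\int_{\pm x>0}\frac{x^\alpha}{\alpha!}\,(-\partial)^m\varphi(x)\,dx=c^\pm_{\alpha-m}.\tag{4.2}$$

The number $c_j^++c_j^-$ is the coefficient of $z^j$ in $1/\Phi$, so the matrix $[c^+_{j-i}+c^-_{j-i}]$ is unitriangular. Andréief's identity therefore gives both the normalizing constant and
$$\det\big[c^{w_i}_{\alpha_i-r+j}\big]=\prod_{i=1}^r\frac{(r-i)!}{\alpha_i!}\ \mathbb E\,\frac{\det[d_j^{\alpha_i}\mathbf 1_{w_id_j>0}]}{\det[d_j^{\,r-i}]}.\tag{4.3}$$
For $\alpha_i=r-i$, the right side is $P(w)$ by (2.3).

In general, the ratio in (4.3) vanishes unless the signature matches the signs $w_i$. When it matches, let $d^+$ and $d^-$ be the positive and negative eigenvalues. The ratio is then
$$\pm\,s_\nu(d^+)\,s_{\tilde\nu}(-d^-)\Big/\prod_{i,j}(d_i^+-d_j^-),$$
where the sign and the partitions $\nu,\tilde\nu$ depend only on the pairs. It has a fixed sign and does not vanish.

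If $\gamma_2=0$, apply (4.3) to $M^\Phi+\sqrt t\,\mathrm{GUE}$ and let $t\downarrow0$. The $c_j^\pm$ converge because $\varphi$ is smooth near $0$. The pivot signs converge by Lemma 3.1, which proves the formula for $P(w)$. By Fatou's lemma, the absolute value of the left side of (4.3) is at least that of the right side. In both cases the right side is nonzero by Lemma 4.1. ∎

**Proof of Theorem 1.4(1).** The first claim is in Lemma 4.2. Put $C^\pm=[c^\pm_{j-i}]_{i,j\le r}$. Then $C^++C^-$ has determinant $1$ and inverse $[e_{j-i}]$. By multilinearity,
$$\sum_wP(w)\prod_{a:\,w_a=-}(1+t_a)=\det\big(C^++C^-+\operatorname{diag}(t)\,C^-\big)=\det\big(I+\operatorname{diag}(t)\,\mathcal K\big).$$
Comparing coefficients gives the correlation functions. ∎

**Proposition 4.3.** *Suppose that neither $\Phi$ nor $\tilde\Phi$ is a polynomial, and that $\varepsilon^\Phi$ and $\varepsilon^{\tilde\Phi}$ have the same law, which is not deterministic. Then $\tilde\Phi(z)=\Phi(tz)$ for some $t>0$.*

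*Proof.* The law determines $p$ and $q$, and both are at least $1$. Replacing $z$ by $-z$ if necessary, we assume $p=\infty$.

*The case $q=1$.* Put $\Phi$ in the form (4.1), and let $R$ be the number of initial plus signs. In the first family with $n=1$, $x_1=1$ and $y_j=1/\omega_j$, the variable $k-\lambda_1$ has generating function $\prod_j(1+\omega_jz)/(1+\omega_j)$. Approximating (4.1) by polynomials and using (3.2), we get
$$\mathbb E\,z^R=e^{\gamma_0(z-1)}\prod_i\frac{1+\omega_iz}{1+\omega_i}.$$
This determines $\gamma_0$ and the $\omega_i$.

*The case $q\ge2$.* For a word $w$ put $T^\uparrow(w)=\det[c^{w_i}_{j-i+1}]$ and $T^\downarrow(w)=\det[c^{w_i}_{j-i-1}]$. For letters $\epsilon,\epsilon'$ and a word $v$, the Desnanot–Jacobi identity gives
$$T^\uparrow(\epsilon v)\,T^\downarrow(v\epsilon')=P(\epsilon v)P(v\epsilon')-P(v)P(\epsilon v\epsilon').\tag{4.4}$$
We also use the Plücker relation. If $[u,u']$ is a determinant viewed as a function of two of its rows, then
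$$[u_+,u'_+][u_-,u'_-]-[u_+,u'_-][u_-,u'_+]=[u_+,u_-][u'_+,u'_-].\tag{4.5}$$

Let $\mathbf T(v)=(T^\uparrow(+v),T^\uparrow(-v))\in\mathbb R^2$. We need two facts about these vectors.

(a) *If $v$ has at most one minus sign, then $\mathbf T(v)\ne0$ and the law determines the line it spans.* Apply (4.5) to the first and last rows of the determinant for $P(\epsilon v\epsilon')$. The two determinants on the right have at most two minus rows each, so they are nonzero by Lemma 4.2. Thus the matrix $(P(\epsilon v\epsilon'))_{\epsilon,\epsilon'}$ has rank two. Since $P(v)>0$, the right side of (4.4) is a nonzero $2\times2$ matrix. By the left side, its column space is spanned by $\mathbf T(v)$.

(b) *For $m\ge1$, let $v_+$ be the word of $m$ plus signs, and let $v_-$ be obtained by changing its first letter. Then $\mathbf T(v_+)$ and $\mathbf T(v_-)$ are linearly independent.* Apply (4.5) to the first two rows of the determinants $T^\uparrow$. The two determinants on the right have one minus row each, so they are nonzero by Lemma 4.2.

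For empty $v$, the left side of (4.4) is $\epsilon'c_1^\epsilon\varphi(0)$. The proof of (a) therefore shows that $\varphi(0)>0$. Rescale $\Phi$ and $\tilde\Phi$ so that $\varphi(0)=\tilde\varphi(0)=1$. Then (4.4) and $c_0^\pm=P(\pm)$ give $c_j^\pm=\tilde c_j^\pm$ for $|j|\le1$.

Suppose this equality holds for $|j|\le m$, and let $v\in\{v_+,v_-\}$. The only entry of the determinant $T^\uparrow(\epsilon v)$ with index outside this range is $c^\epsilon_{m+1}$, in the top right corner. Its cofactor is $(-1)^mP(v)$. Hence
$$\tilde{\mathbf T}(v)-\mathbf T(v)=(-1)^mP(v)\,\big(\tilde c^+_{m+1}-c^+_{m+1},\ \tilde c^-_{m+1}-c^-_{m+1}\big).$$
By (a), the vector of differences is a multiple of $\mathbf T(v)$ for both choices of $v$. By (b), it is zero.

Now (4.4) gives $\tilde T^\downarrow(v_++)=T^\downarrow(v_++)$. In this determinant the only entry with index outside the range is $c^+_{-m-1}$, in the bottom left corner. Its cofactor is $(-1)^mP(v_+)\ne0$. So $c^+_{-m-1}=\tilde c^+_{-m-1}$, and the same holds for $c^-_{-m-1}=-c^+_{-m-1}$.

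By induction all the $c_j^\pm$ agree. Thus $1/\Phi$ and $1/\tilde\Phi$ have the same Taylor coefficients. ∎

**Proof of Theorem 1.4(2).** Sufficiency is (3.2). For necessity, let $\tilde\Phi$ be a subsequential limit of $\det(1-zD/\|D\|)$.

Suppose that $\tilde\Phi$ is a polynomial, of degree $r\ge1$. By Sylvester's law of inertia, $M_r^{\tilde\Phi}$ has a deterministic signature. By (3.2), so does $M_r^\Phi$. This contradicts Lemma 4.1, since $p,q\ge1$ and one of them is infinite.

So $\tilde\Phi$ is not a polynomial, and (3.2) shows that $\varepsilon^{\tilde\Phi}$ has the law of $\varepsilon^\Phi$. Proposition 4.3 and $\|\tilde\Phi\|=\|\Phi\|=1$ give $\tilde\Phi=\Phi$. Compactness finishes the proof. ∎

**Proof of Corollary 1.5.** Take $\Phi(z)=e^{-sz-z^2/2}$, so that $M^\Phi=sI+\mathrm{GUE}$. By (4.2),
$$\mathcal K(a,b)=\int_{-\infty}^0(-\partial)^{a-1}\varphi(x)\ [z^{b-1}]\big(e^{xz}\Phi(z)\big)\,dx=(-1)^{a+b}\sqrt{\frac{(a-1)!}{(b-1)!}}\int_s^\infty\psi_{a-1}\psi_{b-1}\,d\mathcal N .$$
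This is conjugate to the discrete Hermite kernel.

By Theorem 1.4(2), convergence to this process is equivalent to
$$\det(1-zD/\|D\|)\to\Phi\big(z/\sqrt{1+s^2}\big).$$
This convergence implies (1.1), by comparing two Taylor coefficients and applying Hurwitz's theorem. Conversely, (1.1) implies it by expanding the logarithm of the determinant. Finally, $\lambda_1\le k-r$ means that the first $r$ letters are plus signs. ∎

In Examples 4.4 and 4.5 we take $x_i=f(i/n)$, $y_j=g(j/k)$ and $k=cn+O(1)$.

**Example 4.4 (Regular parameters).** Let $f$ and $g$ be positive and Lipschitz on $[0,1]$. Then (1.1) holds with $s=0$ under the condition
$$\int_0^1f=c\int_0^1\frac1g,\qquad\int_0^1\Big(f+\frac1f\Big)=c\int_0^1\Big(g+\frac1g\Big),\qquad\text{or}\qquad\int_0^1f=\int_0^1\frac1f .$$
The three conditions apply to the first family, the next two, and the last two respectively. The first is the critical condition of [BNS]. For $\Phi(z)=e^{-z^2}$ we have $c_j^+=1/(2\Gamma(1+j/2))$, so the law of [GTW] is a Toeplitz determinant:
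$$\mathbb P(\lambda_1\le k-r)\to\det\left[\frac1{2\,\Gamma(1+\frac{j-i}2)}\right]_{i,j=1}^r .\tag{4.6}$$

**Example 4.5 (A singular profile).** In the first family, keep $f$ as above and take $g(t)=t^\alpha$ with $0<\alpha<1$. Impose the same critical condition $\int f=c/(1-\alpha)$. Then $\operatorname{tr}D=\zeta(\alpha)k^\alpha+O(1)$, where $\zeta$ is the Riemann zeta function.

For $\alpha\le\frac12$, condition (1.1) holds with $s=0$. For $\alpha>\frac12$, the limit is instead $\varepsilon^\Phi$ with
$$\Phi(z)=e^{-\zeta(\alpha)z}\prod_{j\ge1}(1-zj^{-\alpha})\,e^{zj^{-\alpha}} .$$
Here $p=q=\infty$. By Proposition 4.3, these laws differ from each other and from every discrete Hermite process.

**Example 4.6 ($\mathsf q$-weights).** In the first family, fix $0<\mathsf q<1$, take $x_i=\mathsf q^{i-1}$ and $y_j=\mathsf q^{1-j}$, and let $n,k\to\infty$. For principal specializations with a fixed base, a deformation of the discrete Hermite kernel was conjectured in [BNNS].

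Here $\det(1-zD)\to(z^2;\mathsf q^2)_\infty$, so the corner converges by (3.2). Partial fractions and Euler's identity give
$$c_j^+=\sum_{m\ge0}\frac{(-1)^m\mathsf q^{m(m+1)+mj}}{2(\mathsf q^2;\mathsf q^2)_m(\mathsf q^2;\mathsf q^2)_\infty}=\frac{(\mathsf q^{j+2};\mathsf q^2)_\infty}{2(\mathsf q^2;\mathsf q^2)_\infty},\qquad c_j^-=(-1)^jc_j^+ .$$
Theorem 1.4(1) then gives the limiting kernel. The limit law of the first row is (4.6) with $\Gamma$ replaced by the $\mathsf q^2$-Gamma function.

## References

[Bar] Yu. Baryshnikov, *GUEs and queues*, Probab. Theory Related Fields 119 (2001).

[BNNS] D. Betea, A. Nazarov, P. Nikitin, T. Scrimshaw, *Limit shapes and fluctuations for $(GL_n,GL_k)$ skew Howe duality*, arXiv:2408.11419.

[BNS] D. Betea, A. Nazarov, T. Scrimshaw, *Limit shapes for skew Howe duality*, arXiv:2211.13728.

[BO1] A. Borodin, G. Olshanski, *Asymptotics of Plancherel-type random partitions*, J. Algebra 313 (2007).

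[BO2] A. Borodin, G. Olshanski, *The ASEP and determinantal point processes*, Comm. Math. Phys. 353 (2017).

[FJ] M. Flensted-Jensen, *Spherical functions on a real semisimple Lie group. A method of reduction to the complex case*, J. Funct. Anal. 30 (1978).

[GTW] J. Gravner, C. A. Tracy, H. Widom, *Limit theorems for height fluctuations in a class of discrete space and time growth models*, J. Stat. Phys. 102 (2001).

[How] R. Howe, *Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond*, Israel Math. Conf. Proc. 8 (1995).

[Kie] M. Kieburg, *Products of complex rectangular and Hermitian random matrices*, preprint (2019).

[KZ] M. Kieburg, J. Zhang, *Derivative principles for invariant ensembles*, Adv. Math. 413 (2023).

[Lev] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, Amer. Math. Soc., 1980.

[NNS] A. Nazarov, P. Nikitin, A. Selemenchuk, *Christoffel transform and symplectic skew Howe duality*, arXiv:2609.07310.

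[NPS] A. Nazarov, O. Postnova, T. Scrimshaw, *Skew Howe duality and limit shapes of Young diagrams*, arXiv:2111.12426.

[OS] T. Oshima, J. Sekiguchi, *Eigenspaces of invariant differential operators on an affine symmetric space*, Invent. Math. 57 (1980).

[OV] G. Olshanski, A. Vershik, *Ergodic unitarily invariant measures on the space of infinite Hermitian matrices*, Amer. Math. Soc. Transl. Ser. 2, 175 (1996).

[Pan] D. Panyushev, *The exterior algebra and "spin" of an orthogonal $\mathfrak g$-module*, Transform. Groups 6 (2001).

[Par] R. Parthasarathy, *Dirac operator and the discrete series*, Ann. of Math. 96 (1972).

[Pic] D. Pickrell, *Mackey analysis of infinite classical motion groups*, Pacific J. Math. 150 (1991).

[PS] G. Panova, P. Śniady, *Skew Howe duality and random rectangular Young tableaux*, Algebr. Comb. 1 (2018).

[Wal] N. Wallach, *Real Reductive Groups I*, Academic Press, 1988.

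[Wol] J. A. Wolf, *The action of a real semisimple group on a complex flag manifold. I*, Bull. Amer. Math. Soc. 75 (1969).
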